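# Robust Consumption Portfolio Optimization beyond the Heston Model: A Sharp Threshold for Nonexistence of the Value Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the robust consumption and portfolio problem of Pu and Zhang, in which the entropy penalty of an Epstein–Zin investor is scaled by the value function. The risk premium is proportional to the variance $y$, which is mean reverting with diffusion coefficient $\beta y^\ell$, $1/2\le \ell\le 1$. We assume risk aversion $\gamma>1$, elasticity of intertemporal substitution $\psi\le1/\gamma$, nonpositive correlation, no bequest, and the strict Feller condition in the Heston case $\ell=1/2$. Strategies are locally bounded, and the recursive payoff is extended to all equivalent models by subsolutions. The Hamilton–Jacobi–Bellman–Isaacs (HJBI) equation always has a classical solution. Nevertheless, with robustness parameter $a>0$, a homothetic, locally Hölder value function exists if and only if
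$$\ell=\tfrac12\qquad\text{or}\qquad a(\gamma-1)\le(1-\psi)(\gamma+a).$$
Otherwise, at every horizon and initial state, the candidate strategy guarantees strictly more than the HJBI solution. We also compute the exact limit, for large variance, of the ratio between the value of the game and the HJBI solution that scales its penalty.

**Key words:** stochastic differential utility, robust control, homothetic robustness, HJBI equation, nonexistence, Heston model, CEV model.

## 1 Introduction

Since Merton [16], consumption and portfolio problems have usually been solved by finding a smooth solution of a dynamic programming equation and verifying that it is the value function. For the stochastic differential utility of Duffie and Epstein [5], verification is delicate because the Epstein–Zin aggregator is not Lipschitz. Kraft, Seifried and Steffensen [13] used its monotonicity instead. Xing [20] and Feng, Tian and Zheng [7] treated unbounded markets by backward stochastic differential equations.

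In the robust approach of Anderson, Hansen and Sargent [2], an adversary may distort the model at an entropy cost. Maenhout [15] made this cost proportional to the value function. The equation for risk aversion $\gamma$ and robustness $a$ then reduces to the non-robust equation for risk aversion $\gamma+a$. This device has been used in insurance [21, 8], portfolio liquidation [11] and dividend problems [3]. Skiadas [19] related robust control to recursive utility, and Pathak [17] questioned the decision-theoretic basis of the scaling.

Pu and Zhang [18] proved a verification theorem for this criterion with Epstein–Zin utility in a general one-factor market, under solvability and integrability hypotheses. They checked the integrability in the Heston model for $\gamma<3/2$, with further parameter restrictions and a narrow class of distortions. Guo, Li and Zhou [8] recently applied the same theorem to an Ornstein–Uhlenbeck factor. These results give sufficient conditions, and they leave open whether such conditions are merely technical. The question matters because the criterion is circular: the penalty determines the value, and the value determines the penalty.

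In this paper we show that this circle may have no solution. We change only one feature of the Heston market in [18], replacing the diffusion coefficient $\beta\sqrt y$ of the variance by $\beta y^\ell$ with $1/2\le\ell\le1$. This is the constant elasticity of variance (CEV) family, which runs from the Heston model to the GARCH diffusion. The estimates of Aït-Sahalia and Kimmel [1] place $\ell$ between the two. Under the assumptions listed in the abstract, we prove that there is no value function exactly when
$$\ell>\tfrac12\qquad\text{and}\qquad a(\gamma-1)>(1-\psi)(\gamma+a).\tag{1.1}$$
The condition involves neither the horizon nor any market parameter other than $\ell$. For time-additive utility the second inequality reads $1/a+1/\gamma<1$.

Outside (1.1), we verify the max-min value and the optimal strategy against all equivalent models. We need neither hypotheses (H1)–(H3) of [18] nor the relation imposed there between $\psi$ and the correlation. Thus the bound $\gamma<3/2$ can be removed at the Heston exponent, while at every larger exponent in the family the exact limit is (1.1). We know of no earlier nonexistence result for this criterion in a stochastic volatility model. The variant in which the penalty is weighted by the continuation utility of each plan, raised in [18, Remark 3.3], is a different problem and is not treated here.

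Three ideas are borrowed. Defining a payoff by extremal sub- or supersolutions follows Drapeau, Heyne and Kupper [4] and Herdegen, Hobson and Jerome [10]. Barriers that blow up at the boundary go back to Keller and Osserman [12]. The failure mechanism resembles nonuniqueness for semilinear equations with unbounded coefficients, studied by Engländer and Pinsky [6], and the Itô–McKean explosion of branching Brownian motion with a superquadratic branching rate (see [9]).

The rest of the paper has three parts. Section 2 identifies the value of the game for an arbitrary fixed scale of the penalty. Section 3 constructs the HJBI solution and studies its perturbations. Section 4 proves the threshold.

## 2 Verification theorem

Fix $T<\infty$ and put $\mathcal O=[0,T)\times(0,\infty)$. Given $(t,y)\in\mathcal O$ and $x>0$, we use the augmented filtration generated by the increments after $t$ of a planar Brownian motion $\mathbf B$. Write $e_1=(1,0)$ and $e_\rho=(\rho,\sqrt{1-\rho^2})$. The variance and the wealth satisfy
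$$
\begin{aligned}
dY_s&=(\nu-mY_s)\,ds+\beta Y_s^\ell\, e_\rho\cdot d\mathbf B_s, &Y_t&=y,\\
dX_s&=X_s\big[(r+\lambda\pi_sY_s-C_s)\,ds+\pi_s\sqrt{Y_s}\,e_1\cdot d\mathbf B_s\big], &X_t&=x.
\end{aligned}\tag{2.1}
$$
Here $\pi$ is the stock weight and $c=CX$ is consumption. Throughout the paper we assume:

**(A1)** $r,\lambda,\nu,m,\beta>0$, $-1\le\rho\le0$, $\frac12\le\ell\le1$, and $2\nu>\beta^2$ if $\ell=\frac12$.

**(A2)** $\delta,a>0$, $\gamma>1$ and $0<\psi\le1/\gamma$.

By Feller's test, $Y$ stays in $(0,\infty)$. The range of $(\gamma,\psi)$ is case (b) of [18, Assumption 3.4], which is the case arising in the Heston theorem of that paper. Set
$$\Gamma=\gamma+a,\qquad \mu=1-\psi,\qquad k=\frac{\gamma-1}{\mu},\qquad b=\frac{\mu\lambda^2}{2\Gamma},\qquad\kappa=\frac{\gamma-1}{\gamma}.$$
The second inequality in (1.1) is then $ak>\Gamma$. The letter $K$ denotes positive constants that may change from line to line.

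The Epstein–Zin aggregator is
$$f(c,v)=\frac{\delta\psi}{\mu}\Big[(1-\gamma)v-c^{-\mu/\psi}\big((1-\gamma)v\big)^{1-1/(k\psi)}\Big],\qquad v<0,$$
extended to $v=0$ by its limit in $[-\infty,0)$. Since $k\psi\le1$, it is nonincreasing in $v$.

**Definition 2.1.** A *strategy* is a progressive pair $(C,\pi)$ with $C>0$ and $C_s+|\pi_s|\le\Lambda(s,Y_s)$ for some continuous function $\Lambda$ on $\mathcal O$. The function $\Lambda$ may depend on the strategy and may have any growth. A *distortion* is a progressive $\mathbb R^2$-valued process $\xi$ such that $\int_t^T|\xi_s|^2ds<\infty$ and the stochastic exponential of $\int\xi\cdot d\mathbf B$ is a martingale. We write $\mathbb Q^\xi$ and $\mathbb E^\xi$ for the resulting measure and expectation.

For a function $\phi$ on $\mathcal O$ put
$$w^\phi(t,x,y)=\frac{(xe^{\phi(t,y)})^{1-\gamma}}{1-\gamma}.$$
This is increasing in $\phi$. A *scale* is a locally Hölder function $\chi$ on $\mathcal O$. It determines the penalty
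$$P_s=\frac{(1-\gamma)\,w^\chi(s,X_s,Y_s)}{2a}\,|\xi_s|^2.$$
In the change-of-measure form of [18, Remark 3.1], the payoff of Pu and Zhang without bequest is the solution $I\le0$ of
$$I_s=\mathbb E^\xi_s\Big[\int_s^T\big(f(c_{s'},I_{s'})+P_{s'}\big)\,ds'\Big],\tag{2.2}$$
where the integrand is required to be integrable. They assume that (2.2) is solvable. We use an extension that needs no such assumption.

**Definition 2.2.** A *lower solution* is a continuous adapted process $I\le0$ on $[t,T)$ such that $I+\int_t^\cdot(f(c,I)+P)\,ds$ is a well-defined local $\mathbb Q^\xi$-submartingale on $[t,T)$. The *payoff* $J^\chi(t,x,y;C,\pi,\xi)$ is the supremum of $I_t$ over all lower solutions, with $\sup\emptyset=-\infty$. Put
$$W^\chi(t,x,y)=\sup_{(C,\pi)}\inf_\xi J^\chi(t,x,y;C,\pi,\xi).$$
We call $w^\chi$ a *value function of the robust problem* if $\chi$ is a scale and $W^\chi=w^\chi$.

**Lemma 2.3.** *Fix a strategy and a distortion.*

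*(i) Let $\tau\le T'<T$ be a stopping time. Let $S\le0$ be a continuous semimartingale of class (D) on $[t,\tau]$ under $\mathbb Q^\xi$, whose drift is at most $-(f(c,S)+P)\,ds$. Then $J^\chi\le S_t+\mathbb E^\xi|S_\tau|$.*

*(ii) If (2.2) has a solution $I^0$, then $J^\chi=I^0_t$.*

*Proof.* Let $I$ be a lower solution. On $\{I>S\}$ the drift of $I-S$ is at least $(f(c,S)-f(c,I))\,ds\ge0$. By Tanaka's formula, $(I-S)^+$ is a local submartingale. It is bounded by $|S|$, so $(I_t-S_t)^+\le\mathbb E^\xi|S_\tau|$. This proves (i).

For (ii), $I^0$ is a lower solution, so $J^\chi\ge I^0_t$. It is of class (D), and $\mathbb E^\xi|I^0_{T'}|\to0$ as $T'\uparrow T$. Apply (i) with $S=I^0$ and $\tau=T'$. ∎

Define
$$\mathcal L=\partial_t+(\nu-my)\partial_y+\tfrac12\beta^2y^{2\ell}\partial_{yy},\qquad D=\beta y^\ell\partial_y .$$
Let $\phi\in C^{1,2}$ and $S_s=w^\phi(s,X_s,Y_s)$. By Itô's formula, the $\mathbb Q^\xi$-drift rate of $S$, plus $f(c,S)+P$, equals $(Xe^\phi)^{1-\gamma}\Delta$, where
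$$
\begin{aligned}
\Delta={}&\mathcal L\phi+r+\lambda\sqrt y\,p-\frac{p^2}2-\frac{\gamma-1}2|z|^2+\xi\cdot z+\frac{|\xi|^2}{2A}\\
&-C+\frac{\delta\psi}\mu\Big[1-(Ce^{-\phi})^{-\mu/\psi}\Big]
\end{aligned}\tag{2.3}
$$
and
$$p=\pi\sqrt y,\qquad z=pe_1+(D\phi)e_\rho,\qquad A=ae^{-(\gamma-1)(\phi-\chi)}.$$
The minimum over $\xi$ is attained at $\xi=-Az$. With $R=\gamma+A$, the subsequent maximum is attained at
$$C=\delta^\psi e^{\mu\phi},\qquad p=\frac{\lambda\sqrt y-(R-1)\rho D\phi}{R}.\tag{2.4}$$
Its value is
$$\mathcal H_R[\phi]=\mathcal L\phi+q_R(y,D\phi)+r+\frac{\delta\psi-\delta^\psi e^{\mu\phi}}\mu,$$
where
$$
\begin{aligned}
q_R(y,j)&=\max_p\Big\{\lambda\sqrt y\,p-\frac{p^2}2-\frac{R-1}2|pe_1+je_\rho|^2\Big\}\\
&=\frac{\lambda^2y}{2R}+\frac{R-1}R|\rho|\lambda\sqrt y\,j-\frac{\kappa_R}2j^2,\qquad \kappa_R=(R-1)\Big(1-\frac{R-1}R\rho^2\Big).
\end{aligned}\tag{2.5}
$$
The function $q_R$ is nonincreasing in $R$, and $\kappa\le\kappa_R\le R-1$ for $R\ge\gamma$.

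We write $\mathcal H^\chi[\phi]$ for $\mathcal H_R[\phi]$ with $R=\gamma+ae^{-(\gamma-1)(\phi-\chi)}$. The HJBI equation of [18] results from putting $\chi=\phi$, and it reads
$$\mathcal H_\Gamma[\phi]=0.\tag{2.6}$$
For any of these operators, a $C^{1,2}$ function is a *subsolution* if $\mathcal H[\phi]\ge0$ and a *supersolution* if $\mathcal H[\phi]\le0$.

**Lemma 2.4.** *Let $\mathcal H$ be $\mathcal H^\chi$, $\mathcal H_\gamma$ or $\mathcal H_\Gamma$. Let $U$ be relatively open in $\mathcal O$ with compact closure in $\mathcal O$. Suppose that $\phi_1$ is a subsolution on $U$ bounded above, and that $\phi_2$ is a supersolution on $U$ tending to $+\infty$ at the relative boundary of $U$. Then $\phi_1\le\phi_2$ on $U$.*

*Proof.* Let $h=\phi_1-\phi_2$. The set $\{h\ge0\}$ is compact in $U$. At a positive maximum of $e^{Nt}h$ we have $Dh=0$ and $\mathcal Lh\le-Nh$, also when $t=0$. Hence $0\le\mathcal H[\phi_1]-\mathcal H[\phi_2]\le(K-N)h$ there, where $K$ is a Lipschitz constant in $\phi$ on that compact set. This is impossible for $N>K$. ∎

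Most of our barriers have the form $u=M/(N-V)$ on $\{V<N\}$, with a constant $M>0$. For these,
$$Du=\frac{u^2}{M}DV,\qquad \mathcal Lu=\frac{u^2}M\mathcal LV+\frac{u^3}{M^2}(DV)^2.$$
Since $u-\kappa u^2/2\le1/(2\kappa)$, for any coefficient $\Theta$ we get
$$\mathcal Lu+\Theta Du-\frac\kappa2(Du)^2\le\frac{u^2}M\Big[\mathcal LV+\Theta DV+\frac{(DV)^2}{2\kappa M}\Big].\tag{2.7}$$
Around a point $(t_0,y_0)\in\mathcal O$ we use
$$V_0=r_0^{-2}\big[(t-t_0)^2+\log^2(y/y_0)\big],\qquad 0<r_0<T-t_0.\tag{2.8}$$
On $\{V_0<1\}$ the functions $\mathcal LV_0$ and $DV_0$ are bounded. For fixed $r_0$, the bound is uniform in $t_0$ and in $y_0\ge1$.

By (2.7) and $e^{\mu u}\ge\mu^2u^2/2$, the function $u=M/(1-V_0)\ge M$ is a supersolution for $\mathcal H_\gamma$ when $M$ is large. Lemma 2.4 therefore gives a **local upper bound** that is common to all subsolutions for $\mathcal H_\gamma$ on a given domain. It applies to all solutions of $\mathcal H_R[\phi]=0$ with variable $R\ge\gamma$.

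We also use the following classical facts [14, Chapters IV and V]. Consider $\mathcal L\phi+F(t,y,\phi,\phi_y)=0$ on a compact rectangle in $\{y>0\}$. Suppose $F$ is a quadratic polynomial in $\phi_y$ whose coefficients are Hölder in $(t,y)$ and smooth in $\phi$. Suppose a constant terminal datum lies between a constant subsolution and a constant supersolution.

- The Dirichlet problem with the same constant on the sides has a classical solution between these bounds, continuous on the closed rectangle.
- For smooth coefficients, the same holds for the homogeneous Neumann problem, and $\phi_y$ is also continuous on the closed rectangle.
- Locally bounded families of solutions are locally precompact in $C^{1,2}$, away from the sides and the terminal time.

**Theorem 2.5.** *For every scale $\chi$ there is a solution $\Phi^\chi\in C^{1,2}(\mathcal O)$ of $\mathcal H^\chi[\Phi^\chi]=0$ that dominates every subsolution on $\mathcal O$. Moreover $W^\chi=w^{\Phi^\chi}$, and the feedback (2.4) associated with $\Phi^\chi$ is optimal.*

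*Proof.* **Step 1: subsolutions give lower bounds.** Let $\mathcal H^\chi[\phi]\ge0$ on $\mathcal O$. Its feedback (2.4) is continuous and so defines a strategy. Under this strategy $\Delta\ge0$ for every $\xi$, so $w^\phi(s,X_s,Y_s)$ is a lower solution. Hence the strategy guarantees $w^\phi$.

**Step 2: construction.** Let $\mathcal O_n=[0,T-T/n)\times(1/n,n)$. Choose a smooth cutoff $0\le\zeta_n\le1$ with compact support in $\mathcal O_n$ and equal to one on $\mathcal O_{n-1}$. Consider
$$\mathcal H_R[\phi]=0\ \text{ in }\mathcal O_n,\qquad R=\gamma+a\zeta_ne^{-(\gamma-1)(\phi-\chi)},$$
with $\phi=N$ on the sides and at the terminal time.

The constant $\phi_0$ defined by $\delta^\psi e^{\mu\phi_0}=\delta\psi$ is a subsolution, and the constant $N$ is a supersolution once it is large. So there is a solution $\Phi_{n,N}\ge\phi_0$. By the local upper bound and compactness, we may let $N\to\infty$ and then $n\to\infty$ along subsequences. The limit $\Phi^\chi$ solves $\mathcal H^\chi[\Phi^\chi]=0$ on $\mathcal O$.

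**Step 3: the upper bound.** Fix a strategy, an $n$ with $(t,y)\in\mathcal O_n$, and $\phi=\Phi_{n,N}$. Choose a slightly smaller rectangle containing $(t,y)$ such that $\phi\ge N-1$ on its sides and at its terminal time. Let $\tau$ be the exit time of $(s,Y_s)$ from it.

Take $\xi=-\zeta_nAz$ before $\tau$ and $\xi=0$ afterwards. Then
$$\xi\cdot z+\frac{|\xi|^2}{2A}\le-\frac{\zeta_nA}2|z|^2,$$
so $\Delta\le0$ before $\tau$.

By the interior estimates on the support of $\zeta_n$, the distortion is bounded uniformly in $N$. The strategy is bounded before $\tau$, also uniformly in $N$. Thus $\mathbb E^\xi\sup_{s\le\tau}X_s^{1-\gamma}\le K$ with $K$ independent of $N$. Lemma 2.3(i) gives
$$J^\chi(t,x,y;C,\pi,\xi)\le w^{\Phi_{n,N}}(t,x,y)+Ke^{-(\gamma-1)N}.$$
Letting $N\to\infty$ and then $n\to\infty$, we obtain $\inf_\xi J^\chi\le w^{\Phi^\chi}$ for every strategy. Together with Step 1, this proves all the assertions. ∎

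**Remark 2.6.** For $\psi=1/\gamma$, the same value results from the ordinary payoff
$$\mathbb E^\xi\int_t^Te^{-\delta(s-t)}\Big(\frac{\delta c_s^{1-\gamma}}{1-\gamma}+P_s\Big)ds,$$
with the infimum taken over distortions of finite expected penalty. In Step 1, localize the discounted submartingale, drop its nonpositive terminal term, and apply monotone convergence to the two parts of the integral. In Step 3, the distortion has finite expected penalty and the integrand is negative after $\tau$. So for time-additive utility our results do not depend on the extension in Definition 2.2.

## 3 The HJBI equation and the robust optimization problem

### 3.1 Candidate consumption and portfolio decisions

**Proposition 3.1.** *Equation (2.6) has a solution $\phi^*\in C^{1,2}(\mathcal O)$ such that $C^*=\delta^\psi e^{\mu\phi^*}$ and $j=D\phi^*$ satisfy*
$$C^*\ge by-K,\qquad C^*\ge K^{-1}\Big(1+y+\frac1{T-t}\Big),\qquad 0\le j\le K.\tag{3.1}$$
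*Moreover, for every $t_1<T$,*
$$C^*(t,y)/y\to b\quad\text{as }y\to\infty,\text{ uniformly in }t\le t_1.\tag{3.2}$$

*Proof.* Put $L=\mu\phi+\psi\log\delta$ and
$$\varsigma=\frac{\Gamma-1}\Gamma|\rho|\lambda,\qquad \kappa'=\frac{\kappa_\Gamma}\mu\ge\kappa,\qquad c_0=\mu r+\delta\psi.$$
Equation (2.6) becomes
$$\mathcal LL+\varsigma\sqrt y\,DL-\frac{\kappa'}2(DL)^2+by+c_0-e^L=0.\tag{3.3}$$
For large $n$, let $L_n$ solve (3.3) on $[0,T]\times[1/n,n]$ with homogeneous Neumann conditions and $L_n(T,\cdot)=2\log n$. It exists because sufficiently negative constants are subsolutions and sufficiently large constants are supersolutions. Write $C_n=e^{L_n}$.

**Step 1: lower bounds.** Comparison with the subsolution $-\log(T-t+n^{-2})$ gives $C_n\ge(T-t+n^{-2})^{-1}$.

Next put $\bar y=y-y^2/(2n)\in[y/2,y]$ and
$$\underline L=\log\frac{b(1+\bar y)^2}{\bar y+\alpha(t)},\qquad\alpha(t)\ge1.$$
Then $0\le\underline L_y\le4/(1+y)$, $|\underline L_{yy}|\le16/(1+y)^2$, and $\underline L_y=0$ at $y=n$. The terms of (3.3) containing space derivatives of $\underline L$ therefore sum to at least $-K_1$, where $K_1>0$ is independent of $n$ and $\alpha$.

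Multiplying (3.3) by $\bar y+\alpha$, we see that $\underline L$ is a subsolution provided
$$-\alpha'\ge b+K_1\alpha+\bar y\,(2b+K_1-b\alpha).$$
This holds if $\alpha(T)=2+K_1/b$ and $-\alpha'=b+K_1\alpha$. The outward derivative of $\underline L$ is nonpositive on both sides, and $\underline L(T,\cdot)\le2\log n$ for large $n$. By comparison,
$$C_n\ge\frac{b(1+\bar y)^2}{\bar y+\alpha(0)}\ge\max\big\{b\bar y-K,\ K^{-1}(1+y)\big\}.$$

**Step 2: the gradient.** We have $\mathcal L+\varsigma\sqrt yD=\partial_t+\frac12D^2+\Theta D$, where
$$\Theta=\frac{\nu-my}{\beta y^\ell}-\frac{\beta\ell}2y^{\ell-1}+\varsigma\sqrt y .$$
Applying $D$ to (3.3) shows that $G=DL_n$ satisfies
$$G_t+\tfrac12D^2G+(\Theta-\kappa'G)DG+(D\Theta-C_n)G+b\beta y^\ell=0,$$
with zero lateral and terminal data. By (A1),
$$D\Theta=-\frac{\ell\nu}y-m(1-\ell)+\frac{\beta^2\ell(1-\ell)}2y^{2\ell-2}+\frac{\beta\varsigma}2y^{\ell-1/2}\le K(1+\sqrt y).$$
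Step 1 then gives $D\Theta-C_n\le K_2-(1+y)/K_2$, with $K_2$ independent of $n$. Since $y^\ell\le1+y$, the linear maximum principle yields
$$0\le G\le b\beta K_2e^{K_2(T-t)}.$$
By the local upper bound of Section 2, a subsequence of $L_n$ converges locally in $C^{1,2}$. The limit defines $\phi^*$, which satisfies (3.1).

**Step 3: behavior at infinity.** Fix $\varepsilon>0$ and $r_0=(T-t_1)/2$. Let $u=\varepsilon/(1-V_0)$, with $V_0$ centered at $(t_0,y_0)$, where $t_0\le t_1$ and $y_0\ge1$. By (2.7), the left side of (3.3) at $L=\log(by)+u$ is at most
$$K\sqrt y\,(1+u^2)-by\,u^2/2,$$
where $K$ is independent of $(t_0,y_0)$. Since $u\ge\varepsilon$, this is negative when $y_0$ is large. Lemma 2.4 gives $C^*(t_0,y_0)\le be^\varepsilon y_0$. Together with (3.1), this proves (3.2). ∎

Write $w^*=w^{\phi^*}$. By (3.1), $w^*\to0$ as $t\to T$, so the terminal condition holds. The candidate decisions are
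$$C^*=\delta^\psi e^{\mu\phi^*},\qquad\pi^*=\frac\lambda\Gamma-\frac{(\Gamma-1)\rho}{\Gamma}\,\frac{j}{\sqrt y}.\tag{3.4}$$

### 3.2 Perturbations of the candidate

For a function $u\ge0$ and $R\in[\gamma,\Gamma]$, formulas (2.5) and (2.6) give
$$\mathcal H_R[\phi^*+u]=\mathcal Lu+\Theta_RDu-\frac{\kappa_R}2(Du)^2+Z,\tag{3.5}$$
where
$$\Theta_R=\frac{R-1}R|\rho|\lambda\sqrt y-\kappa_Rj,\qquad -K\le\Theta_R\le K\sqrt y,$$
and
$$Z=\frac{(\lambda\sqrt y+\rho j)^2}{2\Gamma}\Big(\frac\Gamma R-1\Big)+\frac{(\Gamma-R)(1-\rho^2)j^2}2-\frac{C^*}\mu(e^{\mu u}-1).\tag{3.6}$$

For the operator $\mathcal H^{\phi^*}$ we have $R=R(u)=\gamma+ae^{-(\gamma-1)u}$, and $0\le\Gamma/R(u)-1\le Ku$. Define
$$\Psi(u)=\frac\Gamma{R(u)}-e^{\mu u}.$$
Using $\rho j\le0$ and (3.1), we obtain for this operator
$$Z\le\frac{by}\mu\Big(\frac\Gamma{R(u)}-1\Big)-\frac{C^*}\mu(e^{\mu u}-1)+Ku\le\frac{C^*}\mu\Psi(u)+Ku.\tag{3.7}$$

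**Lemma 3.2.** *If $ak\le\Gamma$, then $\Psi(u)\le-u^2/K$ for all $u\ge0$. If $ak>\Gamma$, then $\Psi$ has exactly one positive zero $u_*$. In that case, for $0<u_1<u_*<u_2$, there is $K$ such that*
$$\Psi(u)\ge u/K\ \text{ on }[0,u_1],\qquad\Psi(u)\le-u^2/K\ \text{ on }[u_2,\infty).$$

*Proof.* Write $\Psi=e^{\mu u}(e^{h}-1)$ with $h(u)=\log(\Gamma/R(u))-\mu u$. Then $h(0)=0$, $h'(0)=\mu(ak/\Gamma-1)$, and $h''<0$ everywhere. Also $\Psi(u)/u^2\to-\infty$ as $u\to\infty$. Strict concavity determines the sign of $\Psi$, and Taylor's formula at zero gives the stated bounds. ∎

**Lemma 3.3.** *Let $\phi\in C^{1,2}(\mathcal O)$. Then $\phi\le\phi^*$ in each of the following cases:*

*(a) $\mathcal H_\Gamma[\phi]\ge0$;*

*(b) $\mathcal H^{\phi^*}[\phi]\ge0$ and $ak\le\Gamma$;*

*(c) $\mathcal H^{\phi^*}[\phi]\ge0$ and $\ell=1/2$.*

*Proof.* **Step 1: a Lyapunov function.** The positive function
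$$V=y^{3/2-\ell}+\log\Big(1+\frac1y\Big)+\log\frac T{T-t}$$
has compact sublevel sets in $\mathcal O$. We claim that, for some $\varepsilon_0,K_1>0$ and all $R\in[\gamma,\Gamma]$,
$$\mathcal LV+\Theta_RDV+\varepsilon_0(DV)^2\le K_1C^*.\tag{3.8}$$
For $y\ge1$ we have $|DV|\le K\sqrt y$, so the left side is at most $(T-t)^{-1}+Ky$. For $y\le1$ it is at most
$$\frac1{T-t}-\frac\nu y+\Big(\frac12+\varepsilon_0\Big)\beta^2y^{2\ell-2}+Ky^{-1/2}.$$
By (A1), this is at most $(T-t)^{-1}+K$ for small $\varepsilon_0$. Now (3.1) gives (3.8).

**Step 2: cases (a) and (b).** In both cases $Z\le K_2u-C^*u^2/K_2$ for some $K_2$. In (a) this follows from (3.6) with $R=\Gamma$. In (b) it follows from (3.7) and Lemma 3.2.

Take
$$u=\frac{Me^{K_2(T-t)}}{N-V}\quad\text{on }\{V<N\}.$$
The exponential factor contributes $-K_2u$ to $\mathcal Lu$. If $M\ge1/(2\kappa\varepsilon_0)$, then (2.7) and (3.8) bound (3.5) above by
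$$C^*u^2\Big(\frac{K_1}M-\frac1{K_2}\Big).$$
Fix $M$ so that this is nonpositive. Lemma 2.4 gives $\phi\le\phi^*+u$, and we let $N\to\infty$.

**Step 3: case (c).** The first inequality in (3.7) gives, for some $K_3$,
$$Z\le K_3(1+y)u-\frac\mu2C^*u(1+u).$$
Fix $0<\varepsilon\le\min\{\kappa\varepsilon_0,\mu/(2K_1)\}$ and $M=K_3(1+1/\varepsilon)$. For $N\ge1$ put
$$h=\varepsilon V-Ne^{Mt},\qquad u=\frac{e^h}{1-e^h}\quad\text{on }\{h<0\}.$$
The first two derivatives of $u$ with respect to $h$ are $u(1+u)$ and $u(1+u)(1+2u)$. Also $\frac12(1+2u-\kappa u(1+u))\le1/\kappa$. Hence (3.5) is at most
$$u(1+u)\Big[\varepsilon\Big(\mathcal LV+\Theta_RDV+\frac\varepsilon\kappa(DV)^2\Big)-\frac\mu2C^*+K_3(1+y)-MNe^{Mt}\Big].$$
The first two terms in the bracket have nonpositive sum by (3.8). Because $\ell=1/2$, we have $y\le V<Ne^{Mt}/\varepsilon$ on $\{h<0\}$, so the last two also have nonpositive sum. Apply Lemma 2.4 and let $N\to\infty$. ∎

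**Remark 3.4.** With $g=e^{-\mu\phi^*}$ we have $w^*=x^{1-\gamma}g^k/(1-\gamma)$, as in [18]. The restriction on $\psi$ in [18, Assumption 3.7] is $\kappa_\Gamma=\mu$, which makes the equation for $g$ linear. By Lemma 3.3(a), $g$ is then its smallest positive solution. In the Heston model this is the Feynman–Kac solution used in [18].

## 4 Application: Heston and CEV models

The following construction drives the nonexistence result. It produces a perturbation that vanishes near the terminal time and, going backward in time, enters from $y=\infty$.

**Lemma 4.1.** *Let $\ell>1/2$. Let $c_1,K_0,u_1>0$, $(t_0,y_0)\in\mathcal O$ and $t_1\in(t_0,T)$. There is $u\in C^{1,2}(\mathcal O)$, vanishing in a neighborhood of $\{t\ge t_1\}$, such that*
$$0\le u<u_1,\qquad Du\ge0,\qquad u(t_0,y_0)>0,\qquad\lim_{y\to\infty}u(t_0,y)=u_1,$$
*and*
$$\mathcal Lu-K_0Du-K_0(Du)^2+(c_1y-K_0)u\ge0\quad\text{on }\mathcal O.\tag{4.1}$$

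*Proof.* Put $\sigma=(2\ell-1)/4>0$ and
$$h=M(t_1-t)y^\sigma-1,\qquad v=\varepsilon e^{N(t-T)}(h^+)^3,\qquad u=\frac{u_1v}{1+v}.$$
Fix $M$ so that $h(t_0,y_0)>0$. All the properties other than (4.1) hold for any $\varepsilon,N>0$. On $\{h\le0\}$, every term of (4.1) vanishes.

On $\{h>0\}$ the variable $y$ is bounded away from zero. There set
$$\vartheta=\frac{Dh}h=\beta\sigma y^{\ell-1}\Big(1+\frac1h\Big).$$
In the rest of the proof, $K$ is independent of $\varepsilon$ and $N$. Direct differentiation gives
$$\frac{\mathcal Lh}h\ge-Ky^{\sigma+1-\ell}\vartheta,\qquad\frac{Dv}v=3\vartheta,\qquad\frac{\mathcal Lv}v=N+3\frac{\mathcal Lh}h+3\vartheta^2.$$
Therefore the left side of (4.1), divided by $u_1v/(1+v)^2$, is at least
$$N-Ky^{\sigma+1-\ell}\vartheta+\Big[3-9(1+K_0u_1)\frac v{1+v}\Big]\vartheta^2+(c_1y-K_0)(1+v).\tag{4.2}$$

Since $v\le\varepsilon h^3$, we can fix $\varepsilon$, independently of $N$, so that $9(1+K_0u_1)\varepsilon\le1$ and so that $v\le1$ wherever $c_1y\le K_0$. The last term of (4.2) is then at least $c_1y-2K_0$.

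Where $h\le1$, the square bracket is at least $2$. Where $h>1$, both the bracket and $\vartheta$ are bounded. In either case (4.2) is at least
$$N-K+c_1y-Ky^{\sigma+1-\ell}\vartheta+2\vartheta^2\ \ge\ N-K+c_1y-Ky^{3/2-\ell}.$$
Because $3/2-\ell<1$, the right side is nonnegative for all $y>0$ once $N$ is large. ∎

**Theorem 4.2.** *Assume (A1) and (A2), and let $T>0$ be arbitrary.*

*(a) Suppose $\ell=1/2$ or $a(\gamma-1)\le(1-\psi)(\gamma+a)$. Then $w^*$ is the unique value function in the sense of Definition 2.2, and the strategy (3.4) is optimal.*

*(b) Suppose $\ell>1/2$ and $a(\gamma-1)>(1-\psi)(\gamma+a)$. Then there is no value function in the sense of Definition 2.2. For every $(t,y)\in\mathcal O$ and $x>0$,*
$$\inf_\xi J^{\phi^*}(t,x,y;C^*,\pi^*,\xi)>w^*(t,x,y).\tag{4.3}$$
*Moreover, for every $t<T$ and $x>0$,*
$$\lim_{y\to\infty}\frac{W^{\phi^*}(t,x,y)}{w^*(t,x,y)}=F_*,\tag{4.4}$$
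*where $F_*$ is the unique root in $(0,1)$ of*
$$(\gamma+a)\,F^{(1-\psi)/(\gamma-1)}=\gamma+aF.\tag{4.5}$$

*Proof.* **Step 1: only $w^*$ can be a value function.** Suppose $W^\chi=w^\chi$. By Theorem 2.5, $\chi=\Phi^\chi$. Thus $\chi\in C^{1,2}(\mathcal O)$ and $\mathcal H_\Gamma[\chi]=\mathcal H^\chi[\chi]=0$. Lemma 3.3(a) gives $\chi\le\phi^*$.

A smaller scale gives a larger penalty, so every lower solution for $\phi^*$ is a lower solution for $\chi$. Also $\mathcal H^{\phi^*}[\phi^*]=0$, so $\Phi^{\phi^*}\ge\phi^*$ by Theorem 2.5. Consequently
$$w^\chi=W^\chi\ge W^{\phi^*}\ge w^*\ge w^\chi.$$
A value function therefore exists if and only if $W^{\phi^*}=w^*$, and it then equals $w^*$.

**Step 2: proof of (a).** Lemma 3.3(b) or (c) gives $\Phi^{\phi^*}\le\phi^*$. Hence $\Phi^{\phi^*}=\phi^*$, and Theorem 2.5 completes the proof.

From now on, $\ell>1/2$ and $ak>\Gamma$. Fix $(t_0,y_0)\in\mathcal O$ and $t_1\in(t_0,T)$. Since $j\ge0$, the function $C^*$ is nondecreasing in $y$. It is therefore bounded on $[0,t_1]\times(0,y_1]$ for each $y_1$.

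**Step 3: proof of (4.3) and of nonexistence.** Put $p^*=\pi^*\sqrt y\ge0$ and $z^*=p^*e_1+je_\rho$. In (2.3), take $\chi=\phi^*$, $\phi=\phi^*+u$ with $u\ge0$, and the strategy (3.4). For $u\equiv0$ the minimum over $\xi$ is zero. Subtracting this identity, and using $\delta(C^*e^{-\phi^*})^{-\mu/\psi}=C^*$, we find
$$\min_\xi\Delta=\mathcal Lu-(R-1)(\rho p^*+j)Du-\frac{R-1}2(Du)^2+Z_0,$$
where $R=R(u)$ and
$$Z_0=\frac a2\big(1-e^{-(\gamma-1)u}\big)|z^*|^2-\frac\psi\mu C^*\big(e^{\mu u/\psi}-1\big).$$
The coefficient of $Du$ is bounded below, because $\rho p^*\le0$ and $j\le K$.

By Proposition 3.1, $|z^*|^2/y\to\lambda^2/\Gamma^2$ and $C^*/y\to b$ as $y\to\infty$, uniformly in $t\le t_1$. Furthermore,
$$\frac{a(\gamma-1)\lambda^2}{2\Gamma^2}-b=b\Big(\frac{ak}\Gamma-1\Big)>0.$$
Hence there are $u_1,c_1,K_0>0$ such that $Z_0\ge(c_1y-K_0)u$ for $0\le u\le u_1$, $t\le t_1$ and all $y>0$.

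Enlarge $K_0$ to control the two gradient terms, and take $u$ from Lemma 4.1. Then $\min_\xi\Delta\ge0$ on $\mathcal O$. So $w^{\phi^*+u}(s,X_s,Y_s)$ is a lower solution for every distortion, and
$$\inf_\xi J^{\phi^*}(t_0,x,y_0;C^*,\pi^*,\xi)\ge w^{\phi^*+u}(t_0,x,y_0)>w^*(t_0,x,y_0).$$
This is (4.3). By Step 1, no value function exists.

**Step 4: proof of (4.4).** Let $0<u_1<u_*$. By (3.6) and Proposition 3.1,
$$Z=\frac{by}\mu\big[\Psi(u)+o(1)\,u\big]\quad\text{as }y\to\infty,$$
uniformly in $t\le t_1$ and $u\in[0,u_1]$. By Lemma 3.2 there are $c_1,K_0>0$ with $Z\ge(c_1y-K_0)u$ for these $t,u$ and all $y>0$.

After enlarging $K_0$, formula (3.5) shows that the function $u$ of Lemma 4.1 satisfies $\mathcal H^{\phi^*}[\phi^*+u]\ge0$. Theorem 2.5 gives
$$\liminf_{y\to\infty}\,(\Phi^{\phi^*}-\phi^*)(t_0,y)\ge u_1.$$

Now let $u_2>u_*$ and $u=u_2/(1-V_0)$, with $V_0$ as in (2.8) and $r_0$ fixed. By (2.7), (3.1), (3.7) and Lemma 3.2,
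$$\mathcal H^{\phi^*}[\phi^*+u]\le u^2\big(K\sqrt y-y/K\big)\quad\text{on }\{V_0<1\},$$
where $K$ is independent of $y_0\ge1$. This is negative for large $y_0$, so Lemma 2.4 gives $(\Phi^{\phi^*}-\phi^*)(t_0,y_0)\le u_2$.

Thus $\Phi^{\phi^*}-\phi^*\to u_*$ as $y\to\infty$. This is (4.4) with $F_*=e^{-(\gamma-1)u_*}$, and the equation $\Psi(u_*)=0$ is (4.5). ∎

**Remark 4.3.** The failure in (b) is not caused by our extension of the payoff. Let $\chi$ be any classical solution of (2.6). Then $\chi\le\phi^*$, so (4.3) remains true with $J^\chi$ and $w^\chi$ in place of $J^{\phi^*}$ and $w^*$. By Lemma 2.3(ii), the original payoff (2.2) of the strategy (3.4), whenever it exists, exceeds $w^\chi$ by a margin independent of the distortion. Restricting the adversary to a subclass of distortions can only raise the infimum. Hence no choice of admissible subclasses that retains (3.4) makes $w^\chi$ the value.

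**Remark 4.4.** For $\psi=1/\gamma$ the threshold has a simple interpretation. Along the candidate controls,
$$\frac{\delta c^{1-\gamma}}{1-\gamma}+P\sim(1-\gamma)w^*\,\frac{\lambda^2y}{2\Gamma}\Big(\frac a\Gamma-\frac1\gamma\Big)\quad\text{as }y\to\infty,$$
provided $a\gamma\ne\Gamma$. This is positive exactly when $1/a+1/\gamma<1$. In high-variance states the adversary then pays more in penalty than it gains from the disutility of current consumption, so the negative number $w^*$ rests on ever larger future losses. Theorem 4.2 shows that, for $\ell>1/2$, no distortion comes close to realizing it.

For example, take $\gamma=a=3$ and $\psi=1/3$. Then $F_*=\sqrt5-2\approx0.236$. For large variance, the certainty equivalent of the game is about $2.06$ times the one given by the HJBI solution.

**Remark 4.5.** The linearizable family of [18] is not exempt. For $\gamma=4$, $a=3$ and $\rho=-0.99$, Assumption 3.7 there gives $\psi\approx0.0405$ and $ak>9>\Gamma$, so part (b) applies for every $\ell\in(1/2,1]$.

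The result also limits the equivalence between robustness and risk aversion discussed in [18, Remark 4.3]. If $\psi\le1/\Gamma$, repeat the proof of Theorem 2.5 with risk aversion $\Gamma$, $\zeta_n=0$ and $\xi=0$. With Lemma 3.3(a), it shows that (3.4) is optimal for the non-robust investor with risk aversion $\gamma+a$. Under (1.1), that investor has a value function and an optimal strategy, while the robust investor with the same equation (2.6) has no value function.
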